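# The Exact Sample Complexity of Corruption-Robust *Performative* Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In *performative* reinforcement learning (RL), deploying a policy changes the environment, and the learner seeks a policy that is optimal in the environment it induces. We determine the sample complexity of this problem under general function approximation and adversarial corruption. The induced environments lie in an arbitrary class $\mathcal M$, the response to the policy is one of $N$ known continuous maps, and an adversary replaces each sample with probability at most $\epsilon$. We use no regularization, no coverage assumption, and no bound on the sensitivity. For every path-connected $\mathcal M$, the minimax expected number of deployments that are not approximately stable is $(1+o(1))\log N/C$. The *capacity* $C$ is given by an information-theoretic formula. There is also an exact breakdown point for $\epsilon$, beyond which the cost is $\Omega(N)$. We bound the capacity by a black-box reduction to ordinary RL. As a result, every class with $\sqrt T$ regret admits a single policy with stability error $O(\sqrt\epsilon)$, and this exponent is optimal. For linear MDPs of dimension $D$, the optimal error is $\Theta(D\epsilon/(1-\gamma))$. Our guarantees concern samples, not running time.

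## 1 Introduction

In *performative reinforcement learning* (Mandal, Triantafyllou, and Radanovic 2023), rewards and transitions react to the deployed policy. A recommender, for example, changes the tastes of the users whose feedback it is trained on. The standard goal is a *performatively stable* policy, one that is optimal in the Markov decision process (MDP) that it creates.

Pollatos, Mandal, and Radanovic (2025) added an adversary who corrupts an $\epsilon$ fraction of the data. Their retraining method approaches the stable point of a regularized problem, with an error that grows as $\sqrt\epsilon$. It requires a tabular MDP, data that cover all state-action pairs, and a regularizer that dominates the sensitivity of the environment. They ask whether the error is tight, and whether function approximation can be handled.

Both questions belong to a larger one. For a given class of MDPs, how much corruption can be tolerated, and how many samples does a stable policy cost? There are two main obstacles:

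- First, exploration changes the MDP being explored. To learn about the MDP induced by $\pi$, the learner must deploy $\pi$. That one policy has to be nearly optimal and also supply the evidence that no better policy exists.
- Second, without strong regularization, retraining is not a contraction. A nearly stable policy may be very close to policies that are far from stable, so progress cannot be measured by distance.

**Contributions:** We answer the larger question, measuring error by the unregularized value gap of a single stationary policy.

- We give the minimax sample complexity, including its leading constant, and the exact breakdown point, for every path-connected class of MDPs (Theorem 1).
- We reduce performative RL to ordinary RL (Theorem 2). Let $H=1/(1-\gamma)$, and suppose that some ordinary algorithm has average regret $\eta\ge T^{-1/2}$ over $T$ episodes. Then $O(H^2T\log N)$ samples give an $O(\eta)$-stable policy, even at corruption levels of order $1/(H^2T)$.
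- We determine the dependence on $\epsilon$. The optimal error is $\Theta(HD\epsilon)$ for linear MDPs (Theorem 3). For general classes with $\sqrt T$ regret, it is of order $\sqrt\epsilon$ in the worst case (Corollary 2 and Theorem 4).

## 2 Related Work

Three lines of work are closest: *performative prediction and RL*, *the complexity of interactive learning*, and *robust estimation*.

**Performative Prediction and RL**: Perdomo et al. (2020) introduced performative stability. In RL, Mandal, Triantafyllou, and Radanovic (2023) and Mandal and Radanovic (2025) analyze regularized retraining under sensitivity bounds, for tabular and linear MDPs respectively. Farina and Perdomo (2026) remove sensitivity bounds in prediction by outputting a mixture of models. Mandal (2026) shows that in RL such mixtures attain local stability, but not always global stability. We keep a single, globally stable policy, and assume instead a known class of continuous responses. Computing a stable point is PPAD-hard already in prediction (Anagnostides et al. 2026), and we do not address computation.

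**Complexity of Interactive Learning**: Our capacity is modeled on the decision-estimation coefficient (Foster et al. 2021; Foster, Golowich, and Han 2023), and our algorithm follows their estimation-to-decisions template. Chen and Rakhlin (2025) extend that theory to contaminated data. Its upper and lower bounds generally differ by an estimation term, such as the logarithm of the class size. In our problem, we prove that this term is necessary, with constant one. The new ingredient in the definition is a reference distribution that varies continuously with the policy.

The stopped simulation in Lemma 3 adapts lower-bound arguments of Glasgow and Rakhlin (2023) and Chen et al. (2024). Foster et al. (2023) use fixed-point theorems to relate equilibrium learning to single-agent learning. Huang, He, and Krause (2024) do so for mean-field games, which is the closest result to Theorem 2. They rely on an eluder-type dimension, clean data, and a test agent who can deviate without affecting the environment.

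**Robust Estimation**: Zhang et al. (2022) study corruption in offline RL with a fixed environment. Our estimator combines least favorable distributions (Huber 1965) with information projections (Csiszár 1975). Theorem 1 parallels the role of channel capacity in noisy binary search (Horstein 1963). The use of an Auerbach basis in Theorem 3 comes from $\ell_1$ regression (Dasgupta et al. 2009).

## 3 Preliminaries

In this section, we construct the robust estimator on which our algorithm is built.

**Notation.** Logarithms are natural, $[N]=\{1,\dots,N\}$, and $\mathcal P(\mathcal Z)$ is the set of distributions on a finite set $\mathcal Z$. We write $\mathrm{TV}$ for total variation distance, $\mathrm{KL}$ for relative entropy, and $h(P,Q)=1-\sum_z\sqrt{P(z)Q(z)}$ for squared Hellinger distance. All three satisfy data processing, $\sqrt h$ is a metric, and
$$h\le \mathrm{TV}\le\sqrt{2h},\qquad 2h\le \mathrm{KL},\qquad 2\,\mathrm{TV}^2\le \mathrm{KL}.$$

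### Robust Divergence

For a strictly positive $Q$, define
$$K_\epsilon(P\|Q)=\min\{\mathrm{KL}(\tilde P\|Q):\ \mathrm{TV}(\tilde P,P)\le\epsilon\}.$$
The minimizer is unique, and we call it the *projection* of $P$ toward $Q$. The inequalities above, together with the triangle inequality, give
$$K_\epsilon(P\|Q)\ge 2\big(\mathrm{TV}(P,Q)-\epsilon\big)_+^2,\qquad K_\epsilon(P\|Q)\ge h(P,Q)-2\epsilon. \tag{1}$$

### Robust Mixtures

Let $U$ be uniform on $\mathcal Z$. Let $w$ be a distribution on $\{0,\dots,N\}$ with $w_0>0$. We define $\mathrm{Mix}_w(P_1,\dots,P_N)$ as the minimizer of
$$\Phi(Q)=w_0\,\mathrm{KL}(U\|Q)+\sum_{k=1}^N w_k\,K_\epsilon(P_k\|Q)$$
over distributions $Q\ge w_0U$.

**Lemma 1.** *The minimizer $Q$ is unique. Let $\tilde P_0=U$, and let $\tilde P_k$ be the projection of $P_k$ toward $Q$. Then:*

*(a) $K_\epsilon$ is jointly continuous, and $Q$ is continuous in $(P_1,\dots,P_N)$.*

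*(b) $Q=\sum_{k=0}^N w_k\tilde P_k$.*

*(c) If $\mathrm{TV}(P,P_k)\le\epsilon$, then $P\ll\tilde P_k$ and $\mathbb E_{P}\log(\tilde P_k/Q)\ge K_\epsilon(P_k\|Q)$.*

By (b), multiplying each $w_k$ by $\tilde P_k(z)/Q(z)$ keeps the weights normalized. By (c), the log-weight of the true hypothesis grows in expectation, whatever the adversary does.

## 4 Formal Setting

### Policy-dependent Markov Decision Process

Fix finite sets of states $\mathcal S$, actions $\mathcal A$, and rewards $\mathcal Y\subset[0,1]$. These sets may be arbitrarily large. Real rewards can be clipped to $[0,1]$ and randomly rounded to $\{0,1\}$. Fix an initial distribution $\rho$ and a discount factor $\gamma\in[0,1)$, and let $H=1/(1-\gamma)$.

An MDP is a kernel $M(r,s'\mid s,a)$. Let $\mathcal M$ be a nonempty class of MDPs, and let $\Pi$ be the compact set of stationary stochastic policies. A *response map* is a continuous function $F:\Pi\to\mathcal M$. The learner knows $\mathcal M$ and a list $\mathcal F=\{F_1,\dots,F_N\}$ that contains the true response map $F^\star$. Corollary 1 treats infinite classes.

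### Occupancy Measures

The normalized occupancy measure is $d_M^\pi(s,a)=(1-\gamma)\sum_{i\ge0}\gamma^i\Pr(s_i=s,a_i=a)$. It lies in the polytope of $d\ge0$ with
$$\sum_a d(s,a)=(1-\gamma)\rho(s)+\gamma\sum_{\tilde s,a,r}d(\tilde s,a)M(r,s\mid\tilde s,a)\quad\text{for all }s. \tag{2}$$
A *record* is a tuple $z=(s,a,r,s')$, and $\mathcal Z$ is the set of records. Its law is $M[\pi]=d_M^\pi\otimes M$. For a response map, we abbreviate $F(\pi)[\pi]$ to $F[\pi]$.

### Performatively Stable Policy

Define
$$V_M(\pi)=\mathbb E_{M[\pi]}[r]\in[0,1],\qquad V_M^*=\max_\pi V_M(\pi),\qquad \mathrm{gap}_M(\pi)=V_M^*-V_M(\pi).$$
These quantities, like $M[\pi]$, are jointly continuous in $(M,\pi)$. A policy $\pi$ is *$\Delta$-stable* if $\mathrm{gap}_{F^\star(\pi)}(\pi)\le\Delta$.

### Data Generation and Contamination Model

In round $t$, the learner deploys $\pi_t\in\Pi$, and one record is drawn from $F^\star[\pi_t]$. The adversary inspects the record and may replace it arbitrarily. Conditionally on the past and on $\pi_t$, replacement has probability at most $\epsilon$, which the learner knows. Equivalently, the conditional law of the observed record $z_t$ can be any law within total variation $\epsilon$ of $F^\star[\pi_t]$. This includes Huber contamination.

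### Sample Complexity

We count all rounds in which the deployed policy is not $\Delta$-stable:
$$L_N(\epsilon,\Delta)=\sup_{|\mathcal F|\le N}\ \inf_{\text{learner}}\ \sup_{F^\star\in\mathcal F,\ \text{adversary}}\ \mathbb E\,\#\{t\ge1:\pi_t\text{ is not }\Delta\text{-stable}\}.$$
Suppose a learner's expected count is at most $L<\infty$. Then almost surely all of its iterates from some round on are $\Delta$-stable. Moreover, an iterate chosen uniformly among the first $n\ge L/\delta$ is $\Delta$-stable with probability at least $1-\delta$.

## 5 Corruption-Robust Performative RL

### Capacity and Breakdown Point

Let $\mathcal B(\pi)=\{M\in\mathcal M:\mathrm{gap}_M(\pi)>\Delta\}$ be the set of MDPs in which $\pi$ fails. A *forecast* is a continuous map $\pi\mapsto Q_\pi$ from $\Pi$ to strictly positive distributions on $\mathcal Z$. We define the *capacity* and the *breakdown point* of $\mathcal M$ as
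$$C(\epsilon,\Delta)=\inf_{Q}\ \sup_{\pi\in\Pi}\ \inf_{M\in\mathcal B(\pi)}K_\epsilon(M[\pi]\,\|\,Q_\pi),$$
$$\epsilon^*(\Delta)=\inf_{Q}\ \sup_{\pi\in\Pi}\ \inf_{M\in\mathcal B(\pi)}\mathrm{TV}(M[\pi],Q_\pi).$$
Here $Q$ ranges over forecasts and $\inf\emptyset=\infty$. Neither quantity depends on $\mathcal F$.

The inequality $C>\alpha$ has a direct meaning. For every forecast, there is a policy that either is $\Delta$-stable or contradicts the forecast by $\alpha$ nats per sample, even after corruption.

### Robust Certified Retraining

Algorithm 1 uses a robust mixture as its forecast and deploys such a policy. By Lemma 1(a), line 3 defines a forecast, so line 4 is feasible.

> **Algorithm 1: Robust Certified Retraining**
>
> Input: $\mathcal M$, $F_1,\dots,F_N$, $\epsilon$, $\Delta$, and $0<\alpha<C(\epsilon,\Delta)$.
>
> 1. Set $w_k\leftarrow 1/(N+1)$ for $k=0,\dots,N$.
> 2. For $t=1,2,\dots$, repeat lines 3–6.
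> 3. Let $Q^t_\pi=\mathrm{Mix}_w(F_1[\pi],\dots,F_N[\pi])$ for each $\pi\in\Pi$.
> 4. By a fixed rule, choose $\pi_t$ with $K_\epsilon(M[\pi_t]\|Q^t_{\pi_t})\ge\alpha$ for all $M\in\mathcal B(\pi_t)$.
> 5. Deploy $\pi_t$ and observe $z_t$.
> 6. With $\tilde P_k$ as in Lemma 1 at $\pi_t$, set $w_k\leftarrow w_k\tilde P_k(z_t)/Q^t_{\pi_t}(z_t)$ for all $k$.

### Convergence Analysis

Our main theorem shows that this algorithm is asymptotically optimal, including the constant.

**Theorem 1.** *Fix $\mathcal M$, $\epsilon\ge0$ and $\Delta>0$. Write $C=C(\epsilon,\Delta)$ and $\epsilon^*=\epsilon^*(\Delta)$.*

*(a) In expectation, Algorithm 1 deploys a policy that is not $\Delta$-stable in at most $\log(N+1)/\alpha$ rounds. Hence $L_N\le\log(N+1)/C$ for every $N$.*

*(b) If $\mathcal M$ is path-connected, then*
$$\lim_{N\to\infty}\frac{L_N(\epsilon,\Delta)}{\log N}=\frac1{C(\epsilon,\Delta)}\in[0,\infty].$$
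*If also $0<C<\infty$, then merely outputting one $\Delta$-stable policy with probability $1-\delta$ requires $(1-\delta-o(1))\log N/C$ samples in the worst case.*

*(c) If $\epsilon<\epsilon^*$, then $C\ge2(\epsilon^*-\epsilon)^2$. If $\epsilon>\epsilon^*$ and $\mathcal M$ is path-connected, then $L_N=\Omega(N)$, and outputting a $\Delta$-stable policy with probability $1/2$ requires $\Omega(N)$ samples.*

The asymptotics are for fixed $\mathcal M$, $\epsilon$ and $\Delta$, and the hard response maps become steeper as $N$ grows. The upper bound extends to infinite and misspecified response classes.

**Corollary 1.** *Let $F^\star:\Pi\to\mathcal M$ be arbitrary. Suppose that some $F_k\in\mathcal F$ satisfies $\mathrm{TV}(F_k[\pi],F^\star[\pi])\le\xi$ for all $\pi$. Then, for any $0<\alpha<C(\epsilon+2\xi,\Delta)$, a variant of Algorithm 1 attains the bound $\log(N+1)/\alpha$.*

Suppose, for example, that $F[\pi]$ is Lipschitz in $p$ bounded parameters. A cover then gives $\log N=O(p\log(1/\xi))$, with the Lipschitz constant entering only inside the logarithm. For nonparametric Lipschitz responses, $\log N$ can be exponential in the dimension of $\Pi$.

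### Reduction to Ordinary RL

We next bound the capacity using any algorithm for a fixed, uncorrupted MDP. An *episode* starts from $\rho$ and ends after each transition with probability $1-\gamma$. An ordinary RL algorithm chooses a policy for each episode, possibly a history-dependent one, and observes the whole episode.

**Theorem 2.** *Suppose that an ordinary RL algorithm satisfies $\mathbb E\sum_{t=1}^T\mathrm{gap}_M(\pi_t)\le\eta T$ in every $M\in\mathcal M$, where $\eta\ge T^{-1/2}$. Then*
$$C(\epsilon,12\eta)\ \ge\ \frac{1}{51200\,H^2T}-2\epsilon.$$

Taking $\eta=\Delta/12$ and $T=\lceil144G/\Delta^2\rceil$ gives the following consequence.

**Corollary 2.** *Suppose that $\mathcal M$ admits regret $\sqrt{GT}$ for every $T$, where $G\ge1$. There is a universal constant $c$ such that, whenever $cH\sqrt{G\epsilon}\le\Delta\le1$,*
$$L_N(\epsilon,\Delta)=O\big(H^2G\log(N+1)/\Delta^2\big).$$

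The ordinary algorithm need not be robust or optimistic, and $\mathcal M$ needs no particular structure. Any regret bound for function approximation thus yields a corruption-robust performative guarantee.

### Dependence on the Corruption Level

A class is *linear of dimension $D$* if there is a fixed map $\phi:\mathcal S\times\mathcal A\to\mathbb R^D$ such that, in each of its MDPs, the mean reward and every transition probability are linear in $\phi(s,a)$. Tabular classes are linear with $D=|\mathcal S||\mathcal A|$.

**Theorem 3.** *Every linear class of dimension $D$ satisfies $\epsilon^*(\Delta)\ge\Delta/(26HD)$. Conversely, for $D\ge3$ and $\gamma\ge1/2$, there is a path-connected linear class of dimension $D$ with $\epsilon^*(\Delta)\le33\Delta/(HD)$ for all $\Delta\le1/11$.*

By Theorem 1, any error $\Delta\ge52HD\epsilon$ is attainable with $L_N=O(H^2D^2\log(N+1)/\Delta^2)$. This threshold is optimal up to a universal constant for learners that use $o(N)$ samples. For general classes, the square root in Corollary 2 cannot be removed.

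**Theorem 4.** *For every $\gamma$ and every $\Delta\le1/8$, there is a path-connected class that admits regret $4\sqrt T$ for all $T$ and has $\epsilon^*(\Delta)\le16\Delta^2$. Without performativity, the same class can be learned to error $4\epsilon+o(1)$ as the sample size grows.*

The square root in this example is therefore caused by performativity. Note that these statements concern the value gap. The bound of Pollatos, Mandal, and Radanovic (2025) concerns a different quantity, the distance to a regularized stable point.

## 6 Conclusion

We characterized the sample complexity and the breakdown point of performative stability for path-connected classes of MDPs, and bounded both through ordinary RL. The algorithm may redeploy after every sample, and its planning step is not efficient. Two natural next questions are the optimal number of distinct deployments, and which response classes allow planning in polynomial time.

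# Appendix

## List of Appendices

- **A. Proof of Lemma 1**, on robust mixtures.
- **B. Proof of Theorem 1 and Corollary 1**, giving matching upper and lower bounds.
- **C. Proof of Theorem 2**, the reduction to ordinary RL.
- **D. Proof of Theorem 3**, on linear classes.
- **E. Proof of Theorem 4**, on the necessity of $\sqrt\epsilon$.

We use Kakutani's theorem in the following form. A correspondence from a nonempty compact convex subset of $\mathbb R^m$ to itself has a fixed point if its values are nonempty and convex and its graph is closed.

## A. Proof of Lemma 1

**Statement.** The robust mixture is unique and has properties (a)–(c).

*Proof.* (a) Suppose $\mathrm{TV}(P,P')=\nu>0$ and $\mathrm{TV}(\tilde P,P)\le\epsilon$. Then $P'+\frac{\epsilon}{\epsilon+\nu}(\tilde P-P')$ is within $\epsilon$ of $P'$ and within $\nu$ of $\tilde P$. So the $\epsilon$-ball moves continuously in Hausdorff distance. Since $\mathrm{KL}$ is uniformly continuous when its second argument is bounded away from zero, $K_\epsilon$ is continuous.

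Also, $K_\epsilon$ is convex in $Q$, being a partial minimum of a jointly convex function. The term $\mathrm{KL}(U\|Q)$ is strictly convex. Thus $\Phi$ has a unique minimizer on the compact set $\{Q\ge w_0U\}$. A unique minimizer of a jointly continuous function over a fixed compact set is continuous in the parameters.

(b) Let $Q'=\sum_{k\ge0} w_k\tilde P_k$, so that $Q'\ge w_0U$. Then
$$\Phi(Q)=\sum_{k\ge0}w_k\mathrm{KL}(\tilde P_k\|Q')+\mathrm{KL}(Q'\|Q)\ge\Phi(Q')+\mathrm{KL}(Q'\|Q).$$
Minimality of $Q$ forces $Q'=Q$.

(c) Csiszár (1975) shows that if $\tilde P$ minimizes $\mathrm{KL}(\cdot\|Q)$ over a convex set containing $P$, then
$$\mathrm{KL}(P\|Q)\ge\mathrm{KL}(P\|\tilde P)+\mathrm{KL}(\tilde P\|Q).$$
The left side is finite, so $P\ll\tilde P$. Subtracting $\mathrm{KL}(P\|\tilde P)$ gives the claim. ∎

## B. Proof of Theorem 1 and Corollary 1

**Statement.** We have $L_N\le\log(N+1)/C$. For path-connected classes this bound is asymptotically exact, and the cost changes from $O(\log N)$ to $\Omega(N)$ at $\epsilon^*$.

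### Upper Bound

Let $F^\star=F_k$. By Lemma 1(b), the weights always sum to one, and $w_0$ stays positive. Given $z_1,\dots,z_{t-1}$, the law of $z_t$ is within $\epsilon$ of $F_k[\pi_t]$. By Lemma 1(c), $w_k$ stays positive almost surely, and the conditional expected increase of $\log w_k$ in round $t$ is at least $K_\epsilon(F_k[\pi_t]\|Q^t_{\pi_t})$.

The quantity $\log w_k$ starts at $-\log(N+1)$ and never exceeds $0$. Summing over the first $n$ rounds and letting $n\to\infty$ gives
$$\mathbb E\sum_{t\ge1}K_\epsilon(F_k[\pi_t]\,\|\,Q^t_{\pi_t})\le\log(N+1). \tag{3}$$
All terms are nonnegative. If $\pi_t$ is not $\Delta$-stable, then $F_k(\pi_t)\in\mathcal B(\pi_t)$, and line 4 makes the $t$-th term at least $\alpha$. This proves the first claim of (a). Letting $\alpha\uparrow C$ proves the second.

For Corollary 1, use radius $\epsilon+\xi$ in lines 3 and 6, and radius $\epsilon+2\xi$ in line 4. The observed law is within $\epsilon+\xi$ of $F_k[\pi_t]$, so (3) holds with $K_{\epsilon+\xi}$. By inclusion of balls, $K_{\epsilon+2\xi}(F^\star[\pi]\|Q)\le K_{\epsilon+\xi}(F_k[\pi]\|Q)$. The same count applies.

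The first claim of (c) follows from (1).

### The Hard Response Maps

If $C=\infty$, then (b) follows from (a). Otherwise fix $\alpha>C$. By the definition of $C$, there is a forecast $Q$ such that, for every $\pi$, some $M\in\mathcal M$ makes
$$\varphi_M(\pi)=\min\big\{\mathrm{gap}_M(\pi)-\Delta,\ \ \alpha-K_\epsilon(M[\pi]\|Q_\pi)\big\} \tag{4}$$
strictly positive. Each $\varphi_M$ is continuous and $\Pi$ is compact. Hence there are $M_1,\dots,M_J\in\mathcal M$ and $\kappa>0$ such that $\max_j\varphi_j\ge\kappa$ on $\Pi$, where $\varphi_j=\varphi_{M_j}$. Neither $J$ nor $\kappa$ depends on $N$.

Choose continuous paths $\chi_j:[0,1]\to\mathcal M$ with $\chi_j(0)=M_1$ and $\chi_j(1)=M_j$. Let $\ell=\kappa/(2N+2)$ and $\theta_k=2k\ell\in(0,\kappa)$ for $k\in[N]$. Define
$$j_k(\pi)=\min\{j:\varphi_j(\pi)>\theta_k\},\qquad u_k(\pi)=\min\Big\{1,\ \min_j\frac{|\varphi_j(\pi)-\theta_k|}{\ell}\Big\},$$
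$$F_k(\pi)=\chi_{j_k(\pi)}\big(u_k(\pi)\big).$$
Each $F_k$ is continuous. Indeed, $u_k$ is continuous, and $j_k$ is locally constant wherever $u_k>0$. Where $u_k=0$, continuity holds because the finitely many paths all start at $M_1$.

Let $W_k=\{\pi:u_k(\pi)<1\}$. These sets have two properties.

1. Each policy lies in at most $J$ of them, because the intervals $(\theta_k-\ell,\theta_k+\ell)$ are disjoint.
2. If $\pi\notin W_k$, then $F_k(\pi)=M_j$ for some $j$ with $\varphi_j(\pi)>0$. So $\pi$ is not $\Delta$-stable for $F_k$, and $K_\epsilon(F_k[\pi]\|Q_\pi)<\alpha$.

In instance $k$, the response map is $F_k$, and the adversary presents the projection of $F_k[\pi_t]$ toward $Q_{\pi_t}$.

### Change of Measure

Fix any learner, possibly randomized. Let $\tau_k=\min\{t:\pi_t\in W_k\}$. By property 2, the expected count of unstable rounds in instance $k$ is at least $m_k=\mathbb E[\tau_k-1]$, computed in that instance.

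Let $\mathbb Q$ be the law of the interaction in which every $z_t$ is drawn from $Q_{\pi_t}$. Let $\mathbb P_k$ follow instance $k$ for $t<\tau_k$, and draw $z_t$ from $Q_{\pi_t}$ for $t\ge\tau_k$. Then $\tau_k$ has the same law under $\mathbb P_k$ as in instance $k$. The chain rule and property 2 give
$$\mathrm{KL}(\mathbb P_k\|\mathbb Q)\le\alpha m_k.$$

By property 1, on every run $\sum_k\tau_k^{-2}\le J\sum_{t\ge1}t^{-2}\le2J$. Choose $k$ with $\mathbb E_{\mathbb Q}[\tau_k^{-2}]\le2J/N$, and suppose $m_k<\infty$. Apply the Donsker–Varadhan inequality
$$\mathbb E_{\mathbb P_k}[g]\le\mathrm{KL}(\mathbb P_k\|\mathbb Q)+\log\mathbb E_{\mathbb Q}[e^g]$$
to $g=-2\log\tau_k$. Jensen's inequality gives $\mathbb E_{\mathbb P_k}[g]\ge-2\log(m_k+1)$. Therefore
$$\alpha m_k+2\log(m_k+1)\ge\log\frac N{2J}.$$
This also holds if $m_k=\infty$. The learner was arbitrary, so $\liminf_N L_N/\log N\ge1/\alpha$. Letting $\alpha\downarrow C$ and using (a) proves the limit in (b).

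Now suppose that the learner takes $n$ samples and outputs a policy, which we call $\pi_{n+1}$. Success in instance $k$ implies $\tau_k\le n+1$. By property 1, some $k$ satisfies
$$\mathbb Q(\tau_k\le n+1)\le(n+1)J/N. \tag{5}$$
This event depends only on the learner's randomness and the first $n$ records. Restricted to these, $\mathrm{KL}(\mathbb P_k\|\mathbb Q)\le n\alpha$. If the success probability is at least $1-\delta$, data processing gives
$$(1-\delta)\log\frac{N}{(n+1)J}\le n\alpha+\log2.$$
This proves the rest of (b).

### Beyond the Breakdown Point

Let $\epsilon>\epsilon^*$. Repeat the construction with $\epsilon-\mathrm{TV}(M[\pi],Q_\pi)$ as the second term in (4). A suitable forecast exists by the definition of $\epsilon^*$. Outside $W_k$, the adversary can now present $Q_\pi$ exactly, so $\mathbb P_k=\mathbb Q$.

By property 1, the $i$-th smallest of the times $\tau_k$ is at least $i/J$. Averaging over $k$ gives $L_N\ge N/(2J)-1$. By (5), some instance has success probability at most $(n+1)J/N$ after $n$ samples. This completes (c). ∎

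## C. Proof of Theorem 2

**Statement.** Average regret $\eta\ge T^{-1/2}$ over $T$ episodes implies $C(\epsilon,12\eta)\ge1/(51200H^2T)-2\epsilon$.

We first extract from the ordinary algorithm an occupancy measure that is both nearly optimal and informative. A fixed-point argument then makes this measure consistent with the forecast.

### Hellinger Estimates

Write $h_{M,\bar M}(s,a)=h(M(\cdot|s,a),\bar M(\cdot|s,a))$, and define $\mathrm{TV}_{M,\bar M}$ similarly. For $P=\mu\otimes M$ and $\bar P=\bar\mu\otimes\bar M$, we have
$$\mathbb E_\mu h_{M,\bar M}\le4h(P,\bar P),\qquad \mathbb E_\mu \mathrm{TV}_{M,\bar M}\le2\,\mathrm{TV}(P,\bar P). \tag{6}$$
The left sides equal $h(P,\mu\otimes\bar M)$ and $\mathrm{TV}(P,\mu\otimes\bar M)$. Both bounds follow from the triangle inequality through $\bar P$ and data processing for the marginals.

The next lemma is a version of the known subadditivity of Hellinger distance (see Foster et al. 2021). We include a proof.

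**Lemma 2.** *Let $\mathbb P$ and $\bar{\mathbb P}$ be the laws of the same algorithm, run for a fixed number of episodes in $M$ and in $\bar M$. Then*
$$h(\mathbb P,\bar{\mathbb P})\le10\,\Sigma,\qquad\text{where}\quad\Sigma=\bar{\mathbb E}\sum_ih_{M,\bar M}(s_i,a_i)$$
*and the sum is over all transitions.*

*Proof.* Let $X_i$ be the square root of the likelihood ratio of the first $i$ transitions. Then $h(\mathbb P,\bar{\mathbb P})=1-\bar{\mathbb E}X_{\rm end}$. We have $\bar{\mathbb E}X_\sigma^2\le1$ at every stopping time $\sigma$, which justifies optional stopping. Given the past and $(s_i,a_i)$, the increment $X_i-X_{i-1}$ has mean $-X_{i-1}h_{M,\bar M}(s_i,a_i)$.

Let $\sigma$ be the first time at which $X_i>2$, or the end of the run if there is none. Then $u:=1-\bar{\mathbb E}X_\sigma\le2\Sigma$, and $\bar{\mathbb E}(X_\sigma-1)^2\le2u$. Since $x\le2(x-1)^2$ for $x\ge2$, we get $\bar{\mathbb E}[X_\sigma\mathbf 1\{X_\sigma>2\}]\le4u$. On the event $X_\sigma\le2$, we have $X_\sigma=X_{\rm end}$. Hence $1-\bar{\mathbb E}X_{\rm end}\le5u\le10\Sigma$. ∎

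An episode visits $(s,a)$ an expected $Hd^\pi_M(s,a)$ times, and its last transition has law $M[\pi]$. Lemma 2 and data processing therefore give, for any policy,
$$h(M[\pi],\bar M[\pi])\le10H\,\mathbb E_{d^\pi_{\bar M}}h_{M,\bar M}. \tag{7}$$
By symmetry, (7) also holds with $d^\pi_M$ in place of $d^\pi_{\bar M}$.

### Certificates from Regret

Let $\beta=1/(320HT)$. For any MDP $\bar M$, not necessarily in $\mathcal M$, let $\Gamma(\bar M)$ be the set of $d\ge0$ that satisfy (2) for $\bar M$ and the following two conditions:

- (i) $\mathbb E_{d\otimes\bar M}[r]\ge V^*_{\bar M}-6\eta$.
- (ii) $\mathbb E_d\,h_{M,\bar M}\ge\beta$ for every $M\in\mathcal M$ with $V_M^*>V^*_{\bar M}+5\eta$.

**Lemma 3.** *The correspondence $\Gamma$ has nonempty convex values and a closed graph.*

*Proof.* All constraints are linear in $d$. Constraints (2) and (i) are closed in $(\bar M,d)$. If $V_M^*>V^*_{\bar M}+5\eta$, the same inequality holds in a neighborhood of $\bar M$, so (ii) also passes to limits. It remains to show that $\Gamma(\bar M)$ is nonempty.

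Modify the ordinary algorithm as follows. Run it through the first episode $m$ at which
$$\sum_{t\le m}\mathrm{gap}_{\bar M}(\pi_t)>5\eta T,$$
and set $m=T$ if there is no such episode. In episodes $m+1,\dots,T$, play an optimal policy of $\bar M$. Let $\bar{\mathbb P}$ be the law of the modified algorithm in $\bar M$, and put
$$d=\frac1T\sum_{t\le T}\bar{\mathbb E}\,d^{\pi_t}_{\bar M}.$$
This $d$ satisfies (2). The total gap is at most $5\eta T+1\le6\eta T$, which gives (i).

Suppose that some $M\in\mathcal M$ violates (ii). Let $\mathbb P$ be the law of the modified algorithm in $M$. Lemma 2 gives $h(\mathbb P,\bar{\mathbb P})\le10HT\beta=1/32$, so $\mathrm{TV}(\mathbb P,\bar{\mathbb P})\le1/4$.

The first $m$ episodes agree with the original algorithm. By Markov's inequality, the event
$$E_1=\Big\{\sum_{t\le m}\mathrm{gap}_M(\pi_t)\le4\eta T\Big\}$$
has $\mathbb P(E_1)\ge3/4$. Hence $\bar{\mathbb P}(E_1)\ge1/2$.

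Let $e_t=|V_M(\pi_t)-V_{\bar M}(\pi_t)|$, so that $e_t^2\le2h(M[\pi_t],\bar M[\pi_t])$. By (7), $\bar{\mathbb E}\sum_te_t^2\le20HT\beta=1/16$. Thus $E_2=\{\sum_te_t^2\le1\}$ has $\bar{\mathbb P}(E_2)\ge15/16$. On $E_2$, we have $\sum_te_t\le\sqrt T\le\eta T$.

Some run therefore lies in $E_1\cap E_2$. On that run,
$$\sum_{t\le m}\mathrm{gap}_{\bar M}(\pi_t)+m\,(V_M^*-V_{\bar M}^*)\le\sum_{t\le m}\big(\mathrm{gap}_M(\pi_t)+e_t\big)\le5\eta T.$$
Both terms on the left are nonnegative. The first is thus at most $5\eta T$, so $m=T$. The second then gives $V_M^*-V^*_{\bar M}\le5\eta$, a contradiction. ∎

### Proof of the Theorem

Fix a forecast, and factor it as $Q_\pi=\mu_\pi\otimes\bar M_\pi$. Since $Q_\pi$ is strictly positive, $\bar M_\pi$ is an MDP that depends continuously on $\pi$. Let
$$\Lambda(d)=\Big\{\pi\in\Pi:\ d(s,a)=\pi(a|s)\sum_{a'}d(s,a')\text{ for all }s,a\Big\}.$$
The correspondence $(\pi,d)\mapsto\Lambda(d)\times\Gamma(\bar M_\pi)$ on $\Pi\times\mathcal P(\mathcal S\times\mathcal A)$ satisfies Kakutani's conditions. Take a fixed point $(\pi,d)$, and write $\bar M=\bar M_\pi$. For a given policy, (2) has a unique solution, so $d=d^\pi_{\bar M}$.

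Let $M\in\mathcal M$, and suppose that $x:=h(M[\pi],Q_\pi)<\beta/(160H)$. Applying (6), then (7), then (6) again gives
$$\mathbb E_{d_M^\pi}h_{M,\bar M}\le4x,\qquad h(M[\pi],\bar M[\pi])\le40Hx<\beta/4,\qquad \mathbb E_d\,h_{M,\bar M}<\beta.$$
By (ii) and (i),
$$V_M^*\le V^*_{\bar M}+5\eta\le V_{\bar M}(\pi)+11\eta\le V_M(\pi)+11\eta+\sqrt{\beta/2}\le V_M(\pi)+12\eta.$$
So every $M\in\mathcal M$ with $\mathrm{gap}_M(\pi)>12\eta$ satisfies
$$h(M[\pi],Q_\pi)\ge\frac{\beta}{160H}=\frac1{51200H^2T}.$$
The forecast was arbitrary, and (1) completes the proof. ∎

## D. Proof of Theorem 3

**Statement.** Linear classes have $\epsilon^*(\Delta)\ge\Delta/(26HD)$, and this is tight up to a universal constant.

### Lower Bound on the Breakdown Point

Fix a forecast $Q_\pi=\mu_\pi\otimes\bar M_\pi$, and let $\zeta=\Delta/(26HD)$. For $v:\mathcal S\to[0,H]$, define
$$(T_Mv)(s,a)=\mathbb E_M[r+\gamma v(s')\mid s,a]\in[0,H],$$
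$$e^M_\pi(s,a)=\frac1H\max_v\big|(T_Mv-T_{\bar M_\pi}v)(s,a)\big|\le\mathrm{TV}_{M,\bar M_\pi}(s,a).$$
Let $\psi:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,\zeta]$, and equal to $0$ on $[2\zeta,\infty)$. Define the bonus
$$b_\pi(s,a)=\sup_{M\in\mathcal M}\ \psi\big(\mathrm{TV}(M[\pi],Q_\pi)\big)\,e_\pi^M(s,a)\in[0,1].$$
The expression inside the supremum is uniformly continuous in $(M,\pi)$. Hence $b_\pi$ is continuous in $\pi$.

**Bounding the bonus.** We claim that
$$\mathbb E_{\mu_\pi}b_\pi\le(8D+4)\zeta. \tag{8}$$
Only MDPs with $\mathrm{TV}(M[\pi],Q_\pi)<2\zeta$ contribute to the bonus. By (6), each of them has $\mathbb E_{\mu_\pi}e^M_\pi\le4\zeta$. If there are none, then $b_\pi=0$. Otherwise fix one, called $M_0$.

Equip the space of functions linear in $\phi$ with the $L_1(\mu_\pi)$ norm. Auerbach's lemma gives a basis $g_1,\dots,g_{D'}$ of unit vectors, with $D'\le D$, in which every $g$ has coefficients of absolute value at most $\|g\|$. Put $\omega=\sum_i|g_i|$. Then $\mathbb E_{\mu_\pi}\omega\le D$, and $|g|\le\|g\|\,\omega$ pointwise.

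For any contributing $M$ and any $v$, the function $(T_Mv-T_{M_0}v)/H$ is linear in $\phi$ and has norm at most $8\zeta$. Therefore $b_\pi\le e^{M_0}_\pi+8\zeta\omega$, which proves (8).

**Choosing the policy.** Let $(q_\pi,v_\pi)$ solve
$$q_\pi=\min\{H,\ T_{\bar M_\pi}v_\pi+Hb_\pi\},\qquad v_\pi(s)=\max_aq_\pi(s,a).$$
This is the fixed-point equation of a $\gamma$-contraction that depends continuously on $\pi$. Its solution is therefore unique and continuous in $\pi$. By Kakutani's theorem, some $\pi$ is greedy with respect to its own $q_\pi$.

Fix this $\pi$, and let $M\in\mathcal M$ satisfy $\mathrm{TV}(M[\pi],Q_\pi)\le\zeta$. The definition of the bonus gives
$$T_Mv_\pi\le q_\pi\le T_Mv_\pi+2Hb_\pi.$$
By (2), every policy $\pi'$ satisfies
$$(1-\gamma)\mathbb E_\rho v_\pi-V_M(\pi')=\mathbb E_{d^{\pi'}_M}\big[v_\pi(s)-(T_Mv_\pi)(s,a)\big].$$
The right side is nonnegative for every $\pi'$. For $\pi'=\pi$, it is at most $2H\,\mathbb E_{d_M^\pi}b_\pi$. Using $\mathrm{TV}(d_M^\pi,\mu_\pi)\le\zeta$ and (8), we obtain
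$$\mathrm{gap}_M(\pi)\le2H(8D+5)\zeta\le26HD\zeta=\Delta.$$
So every $M\in\mathcal B(\pi)$ has $\mathrm{TV}(M[\pi],Q_\pi)>\zeta$. Hence $\epsilon^*\ge\zeta$.

### Upper Bound on the Breakdown Point

For any MDP $M_0$, take the forecast $(1-\nu)M_0[\pi]+\nu U$ and let $\nu\downarrow0$. This shows that
$$\epsilon^*(\Delta)\le\sup_\pi\inf_{M\in\mathcal B(\pi)}\mathrm{TV}(M[\pi],M_0[\pi]). \tag{9}$$

Consider two states and $A=D-1$ actions. The initial state $0$ gives reward $0$. State $1$ is absorbing and gives reward $1$. Action $a$ moves from state $0$ to state $1$ with probability $p_0x_a$, where
$$p_0=\frac{1-\gamma}{2\gamma}\le\min\Big\{\frac12,\frac1H\Big\},\qquad x\in[0,2]^A.$$
This class is path-connected and linear of dimension $D$. The occupancy of each state depends only on $\bar x=\sum_a\pi(a|0)x_a$, and the value is $\bar x/(2+\bar x)$.

Let $M_0$ correspond to $x\equiv1$. Given $\pi$, choose an action $a^\circ$ with $p:=\pi(a^\circ|0)\le1/A$. Let $\lambda=11\Delta\le1$, and let $M$ correspond to
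$$x_a=1+\lambda\big(\mathbf 1\{a=a^\circ\}-p\big).$$
Then $\bar x=1$ and $x_{a^\circ}\ge1+\lambda/2$. Therefore
$$\mathrm{gap}_M(\pi)\ge\frac{1+\lambda/2}{3+\lambda/2}-\frac13=\frac{\lambda}{9+3\lambda/2}>\Delta.$$
The occupancy measures of $\pi$ in $M$ and in $M_0$ coincide, so
$$\mathrm{TV}(M[\pi],M_0[\pi])\le2p_0\lambda\,p(1-p)\le\frac{22\Delta}{HA}\le\frac{33\Delta}{HD}.$$
Now apply (9). ∎

## E. Proof of Theorem 4

**Statement.** For $\Delta\le1/8$, some path-connected class has regret $4\sqrt T$ and $\epsilon^*(\Delta)\le16\Delta^2$, although its non-performative error is at most $4\epsilon+o(1)$.

*Proof.* Take $S=\lfloor1/(4\Delta)\rfloor\ge1/(8\Delta)$ states. The initial state and all next states are uniform. Action $0$ gives reward $1/2$. Action $1$ in state $s$ gives a Bernoulli reward with mean $\theta_s$. The class consists of all $\theta\in[0,1]^S$ with at most one nonzero coordinate. It is path-connected through the MDP $M_0$ with $\theta=0$.

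**Regret.** Use only the first transition of each episode. Until a reward of $1$ appears, play action $1$ with probability $u=T^{-1/2}$ in every state. Each such episode has gap at most
$$\frac u2+\frac{\mathbf 1\{\max_s\theta_s>1/2\}}{2S}.$$
If $\max_s\theta_s>1/2$, this phase lasts at most $2S/u$ episodes in expectation. In either case its regret is at most $uT/2+1/u=1.5\sqrt T$.

A reward of $1$ identifies the special state. From then on, play action $0$ elsewhere and run Exp3 in that state. With two arms and at most $T$ rounds, Exp3 has regret at most $\sqrt{4T\log2}\le2\sqrt T$ (Lattimore and Szepesvári 2020, Chapter 11). The total regret is at most $4\sqrt T$.

**Breakdown point.** Fix $\pi$. If the average of $\pi(1|s)$ over states exceeds $2\Delta$, then $M_0\in\mathcal B(\pi)$, and the infimum in (9) is zero.

Otherwise, choose $s$ with $\pi(1|s)\le2\Delta$, and let $M$ have $\theta_s=1$. Then
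$$\mathrm{gap}_M(\pi)\ge\frac{1-2\Delta}{2S}>\Delta,\qquad \mathrm{TV}(M[\pi],M_0[\pi])=\frac{\pi(1|s)}S\le16\Delta^2.$$
By (9), $\epsilon^*(\Delta)\le16\Delta^2$.

**Fixed environment.** Deploy the uniform policy. For any $\pi$, the statistic $2\pi(a|s)r\in[0,2]$ has clean mean $V_M(\pi)$. Corruption changes its conditional mean by at most $2\epsilon$. Maximize its empirical mean over the finitely many deterministic policies. By Azuma's inequality, the resulting gap is at most $4\epsilon+o(1)$, with probability tending to one. ∎
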